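# Local Reversal of Measurement-Based Quantum Diffusion in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement-based quantum diffusion models undo weak measurements with unitaries conditioned on the measurement record. We prove that this can be done locally. For every pure lattice state with finite correlation length, in any dimension, there is a size-independent diffusion time below which typical trajectories are reversed by a constant number of layers of gates of polylogarithmic range. Each gate is an explicit function of the nearby record and a local marginal. In particular, sufficiently weak measurements cannot change the phase of a unique gapped ground state or give it long-range correlations. At arbitrary measurement strength we prove a finite-size criterion: a polynomially small control loss at one scale forces a stretched-exponentially small loss at all larger scales. This gives an end-to-end guarantee for generation from measurement data. By contrast, the Markov-length condition behind local Petz recovery can fail under the same forward process for a depth-two circuit state.

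## I. Introduction

Diffusion models generate data by learning to undo noise [1], and their quantum versions do the same for quantum states [2]. Liu, Zhuang, Hou and You [3] use randomized weak measurements as the noise. Each trajectory then stays pure, so a decoder can infer it from the record and a unitary controller can steer it back. Later work derived reverse-time equations for pure-state ensembles [4].

However, this does not show that the method scales. The controller of Ref. [3] takes all $4^n$ Pauli coefficients as input, and its error bound assumes a small training error and a Lipschitz constant. The obstacle to locality is physical. Conditioning on outcomes obeys no light cone, and one round of measurements can make a short-range entangled state long-range entangled [5]. At the ensemble level, local reversal follows from a finite Markov length [6], but that property can be lost under arbitrarily weak noise [7].

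Existing positive results need additional structure. Stability under noise is known for classical and commuting-Pauli Gibbs states [8] and at high temperature [9]. Stability under deformations or measurements is known for special tensor networks [10]. Closest to our setting, Li, Firanko and Hsieh [11] reverse a measurement of a region $A$ in any short-range correlated state, with a prefactor $e^{O(|A|)}$. That bound is vacuous when every site is measured.

In this work we prove local reversal assuming only that correlations decay in the *initial* state (Tab. I). No Hamiltonian or tensor-network description is needed. To our knowledge, the result is new even for gapped ground states.

| | Ensemble level [3, 6] | Trajectory level (this work) |
|---|---|---|
| Reverse step | Local Petz channel | Local unitary |
| Hypothesis | Markov property at all times | Initial decay of correlations |
| Short times | Hypothesis can fail (Theorem 4) | Reversal is local (Theorem 1) |
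| Longer times | Assumed | Finite-size criterion (Theorem 2) |

*Table I. Two routes to local reverse diffusion.*

## II. Forward Quantum Diffusion

### A. Initial States

Let $\Lambda$ be a box of $n$ sites in $\mathbb Z^D$, each of dimension $d$. Distances are in the sup norm, and $B(j,r)$ is the ball of radius $r$ about $j$. We assume throughout that the initial pure state $\psi$ satisfies

$$|\langle O_XO_Y\rangle-\langle O_X\rangle\langle O_Y\rangle|\le\kappa|X|\,\|O_X\|\|O_Y\|\,e^{-(\mathrm{dist}(X,Y)/\xi)^\alpha}\tag{1}$$

for all operators on disjoint sets $X,Y$, where $0<\alpha\le1$. Every unique gapped ground state of bounded finite-range interactions satisfies Eq. (1) with $\alpha=1$ [12]. Unless stated otherwise, constants depend only on $D,d,\kappa,\xi,\alpha$.

### B. Kraus Operator Formulation

A measurement of site $j$ is a family of operators $K_j(y_j)$ with $\int K_j^\dagger K_j\,dy_j=1$, where $dy_j$ is a reference probability measure. Measuring a set $S$ produces the vector-valued function

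$$\Psi_S(y)=\prod_{j\in S}K_j(y_j)\,\psi .$$

Such functions carry the norm $\|\Psi\|^2=\int\|\Psi(y)\|^2dy$. The record has Born density $\|\Psi_S(y)\|^2$. We write $\mathbb E$ for the Born average and $\psi_y$ for the normalized conditional state.

The continuous-time randomized Pauli diffusion of Ref. [3] has $d=2$ and

$$dK=\Big(-\frac\gamma2dt+\sqrt{\frac\gamma3}\sum_{i=x,y,z}\sigma_i\,dw_i\Big)K,\qquad K_0=1 .$$

The record is the path $w$, and the reference measure is Wiener measure. The mean of $K_t$ is $e^{-\gamma t/2}$. Hence, if site $j$ is measured for time $t_j$,

$$\|\Psi_S-\psi\|^2=2-2e^{-\gamma\sum_jt_j/2}\le\gamma\sum_{j\in S}t_j .\tag{2}$$

Forgetting the record gives the average state $\bar\rho_t$. In it, each qubit independently suffers each Pauli error with probability $(1-e^{-4\gamma t/3})/4$.

## III. Reverse Quantum Diffusion

### A. Local Control

We try to replace a Kraus operator by a *gate* $a(y)U(y)$. Here $U$ is a unitary on $B(j,r)$, and $a\ge0$ satisfies $\int a^2dy_j=1$. Both may depend on $y_j$ and on the earlier record inside the ball. Thus $a^2$ predicts the outcome, and $U^\dagger$ undoes its effect. The *control loss* at range $r$ is

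$$\mathcal L(r)=\max_j\ \max_{S\subseteq B(j,r)\setminus j}\ \min_{a,U}\int\big\|\big(K_j(y_j)-a(y)U(y)\big)\Psi_S(y)\big\|^2dy .\tag{3}$$

Measurements outside the ball integrate out of this expression. In particular, $\mathcal L$ is nonincreasing.

The minimizer is explicit. If $\varrho=K_S\rho_{B(j,r)}K_S^\dagger$ is the initial marginal filtered by the local record, then

$$K_j\varrho=U\,|K_j\varrho|,\qquad a\propto\|K_j\varrho\|_1 .\tag{4}$$

Correcting a known Kraus operator by a polar decomposition goes back to Gregoratti and Werner [13]. The issue here is whether a local marginal suffices.

### B. Threshold for Local Reversal

The number $\mathcal L(0)$ is the disturbance caused by measuring one site alone. A constant bound on it controls the measurement of all $n$ sites.

**Theorem 1 (Threshold).** *There are constants $\mu_c,\beta,c_1>0$ and $m=m(D)$ such that, if $\mathcal L(0)\le\mu_c$ and all sites are measured, the following hold for every integer $r\ge1$.*

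*(i) Local controller. There is an $m$-layer unitary circuit $\mathcal U(y)$ with*

$$\mathbb E\big[1-|\langle\psi|\mathcal U(y)^\dagger|\psi_y\rangle|^2\big]\le c_1n^2e^{-r^\beta}.$$

*Each gate acts on a region of diameter at most $4r$. It depends only on the record and the marginal of $\psi$ in that region.*

*(ii) Local decoder. The state of site $j$ given the record in $B(j,r)$ and its state given the full record differ by at most $c_1e^{-r^\beta}$ in mean trace norm.*

*(iii) Short-range correlations. For every operator $O_X$ of norm at most one,*

$$\mathbb E\sup_Q|\mathrm{Cov}_{\psi_y}(O_X,Q)|\le c_1|X|e^{-r^\beta/c_1},$$

*where $Q$ ranges over operators of norm at most one at distance greater than $r$ from $X$.*

For $\alpha=1$ we obtain $\beta=1/(2D+4)$. Infidelity $\epsilon$ thus requires only range $\mathrm{polylog}(n/\epsilon)$. The hypothesis holds in two basic cases.

* **Short diffusion times.** Equation (2) gives $\mathcal L(0)\le\gamma t$. Every state obeying Eq. (1) is therefore covered up to time $\mu_c/\gamma$, including frustrated and topologically ordered states.
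* **Weakly entangled sites.** Suppose each site has fidelity at least $1-\nu$ with some pure state $\phi_j$. Choose $aU\phi_j=K_j\phi_j$. Then $K_j-aU$ is a difference of two isometries and annihilates $\phi_j$, so $\mathcal L(0)\le4\nu$. If $\nu\le\mu_c/4$, every on-site measurement is covered, including projective ones.

The Born average is essential. On a cube of side $L$ with $D\ge2$, the state proportional to $|0\cdots0\rangle+e^{-L}|1\cdots1\rangle$ obeys Eq. (1). Postselecting the arbitrarily weak filter $\exp(-L^{1-D}\sigma_z/2)$ on each site turns it into a GHZ state.

### C. Finite-Size Criterion

Theorem 1 follows from a statement that needs no weakness assumption.

**Theorem 2 (One scale suffices).** *There are constants $p,\ell_0$ such that, if $\mathcal L(\ell)\le\ell^{-p}$ for one integer $\ell\ge\ell_0$, then $\mathcal L(r)\le c_1e^{-r^\beta}$ for all $r$, and conclusions (i)–(iii) hold. Here $c_1$ may also depend on $\ell$.*

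*Proof sketch.* Write the measurement as a shallow circuit of range-$\ell$ gates plus defects, and expand a conditional covariance to order $q$ in the defects. Higher orders are small by Eq. (1). Lower orders contain too few defects to join a site to the distant exterior, and they cancel when two replicas are exchanged. A square root removes the Born probability from the denominator, so rare records need no separate treatment. Uhlmann's theorem turns the resulting decay of correlations into a much better controller at a larger scale, and we iterate. The full proof is in the Supplemental Material (SM).

The form of the criterion follows finite-size criteria in statistical mechanics [14]. The replica exchange is related to disagreement percolation [15].

For diffusion of a family of states with common constants in Eq. (1), let $\mathcal L_T$ be the supremum of $\mathcal L$ over the family and over all schedules $t_j\le T$.

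**Corollary.** *There is $T_c\in[\mu_c/\gamma,\infty]$ such that $\mathcal L_T(r)=O(e^{-r^\beta})$ for each $T<T_c$, whereas $\mathcal L_T(r)>r^{-p}$ for all $r\ge\ell_0$ and all finite $T\ge T_c$.*

No decay rate between a power law and a stretched exponential can occur, even at $T_c$.

### D. Generation from Measurement Data

Now take qubits measured in $M$ stages, such as the time steps of a diffusion. A *partial measurement* stops each site after its own number of stages.

**Theorem 3 (End-to-end guarantee).** *Suppose all partial measurements satisfy the hypothesis of Theorem 2 with the same $\ell$. From random Pauli measurements on $\exp[\mathrm{polylog}(nM/\epsilon)]$ copies of $\psi$, one obtains gates of range $\mathrm{polylog}(nM/\epsilon)$, in $m$ layers per stage, for which the following hold with probability at least $1-\epsilon$.*

*(i) Running the gates backward retraces the trajectory, with mean infidelity at most $\epsilon$ at every stage.*

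*(ii) Suppose the last stage is a projective readout of each qubit. Sample a record classically from the local densities $a^2$, prepare its final product state, and run the gates backward. The output has mean infidelity at most $\epsilon$ with $\psi$.*

*Proof sketch.* The loss is linear in the local marginal, so Eq. (4) may be evaluated on a classical-shadow estimate [16]. The gates are isometries, so their errors add without a Lipschitz factor.

As an example, take the transverse-field Ising model, whose one-dimensional version was studied numerically in Ref. [3]. For small $|J|/B_x$ it is uniformly gapped in any dimension [17]. Resetting one spin to $|+\rangle$ cannot lower the energy, which gives $\nu\le D|J|/B_x$. Above a size-independent field, Theorem 3 therefore applies to the entire diffusion, including the readout.

### E. Comparison with Local Petz Recovery

The local Petz theorem of Ref. [3] assumes $I(j:C|B)_{\bar\rho_t}\le\mathrm{poly}(n)e^{-r/\xi'}$ at all times, where $B=B(j,r)\setminus j$ and $C=\Lambda\setminus B(j,r)$. Finite correlation length does not imply this on any initial time interval.

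**Theorem 4.** *There is a depth-two circuit state on a qubit chain and a constant $c_2>0$ with the following property. For every large $r$ and every even $n\ge500r^2$, at a time $t=\Theta(r^{-8}/\gamma)$, a central site $j$ has*

$$I(j:C|B)_{\bar\rho_t}\ge c_2r^{-24}.$$

*Proof sketch.* Charge conservation creates a collective mode that single-qubit noise barely excites. Every local recovery map excites it much more.

Dark modes also drive the instabilities of Refs. [7], which use specially chosen multisite channels. Here the channel is ordinary depolarization. The trajectories of this same process are covered by Theorem 1.

## IV. Conclusion and Discussion

*Summary of contributions.* Decay of correlations in the initial state guarantees a local decoder and a local unitary controller for a constant diffusion time. Beyond that time, locality can be certified at a single scale. When it persists through the readout, the target can be generated from measurement data.

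*Broader implications.* Typical weakly measured states stay in the phase of the initial state, in the sense of shallow circuits of polylogarithmic range. Their single-site observables can be computed from local marginals without postselection. Theorems 1 and 4 give a precise sense in which keeping the record improves locality.

*Limitations and outlook.* The threshold is small, and we do not claim that $\beta$ is optimal. We bound the range of the gates, so generic compilation into two-qubit gates costs quasi-polynomial time. Whether a spectral gap yields exponential decay and polynomial cost remains open.

---

# Supplemental Material

## Appendix A: Conditional Correlations and Local Gates

### 1. The screening error

For a positive operator $\rho$ on a site $j$ and a region $C$, define

$$\Delta(\rho)=\min_{\tau,\omega}\|\rho-\tau\otimes\omega\|_1,$$

where $\tau$ is a density matrix on $j$ and $\omega\ge0$ acts on $C$. Operations on $j$ alone or on $C$ alone preserve products and contract the trace norm. Measuring either part, or discarding sites of $C$, therefore cannot increase $\Delta$ integrated over outcomes.

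With $C=\Lambda\setminus B(j,r)$, let $\rho_{jC}(y)$ be the unnormalized marginal of $\Psi_S(y)$. The *screening error* is

$$\delta(r)=\max_j\ \max_{S\subseteq B(j,r)\setminus j}\int\Delta(\rho_{jC}(y))\,dy .$$

It is at most one and is nonincreasing. It still bounds the integral when $j$ and sites of $C$ have also been measured.

**Lemma 1.** *Let a vector $v$ have marginals $\varrho$ on $B(j,r)$ and $\rho_{jC}$ on $j\cup C$. For any measurement $K$ of site $j$, the minimum of $\int\|(K-aU)v\|^2dy_j$ is attained by Eq. (4) and is at most $2\Delta(\rho_{jC})$. In particular, $\mathcal L(r)\le2\delta(r)$.*

*Proof.* The integral equals $2\,\mathrm{Tr}\varrho-2\int a\,\mathrm{Re}\,\mathrm{Tr}(U^\dagger K\varrho)\,dy_j$. Polar decomposition and Cauchy–Schwarz give Eq. (4).

For the bound, let $\tau,\omega$ attain $\Delta$, and put $a^2=\mathrm{Tr}(K\tau K^\dagger)$. Let $P$ and $P'$ be the marginals of $Kv$ and $av$ on $C$. Each is within $\Delta$ of $a^2\omega$ in integrated trace norm. Uhlmann's theorem and the Powers–Størmer inequality give

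$$\min_U\|Kv-aUv\|^2=\mathrm{Tr}P+\mathrm{Tr}P'-2\|\sqrt P\sqrt{P'}\|_1\le\|P-P'\|_1 .$$

Integrating proves the claim. ∎

### 2. Arranging the gates in layers

Fix a set $S$ and a range $r\ge1$. Cut $\Lambda$ into boxes with sides between $r$ and $2r$, leaving any shorter direction uncut. Color the boxes with $m=m(D)$ colors so that boxes of equal color have disjoint $r$-neighborhoods.

Let $S_1,\dots,S_N$ be the nonempty intersections of $S$ with the boxes, listed color by color. Let $\Omega_k$ be the $r$-neighborhood of the box containing $S_k$. Its diameter is at most $4r$.

Measure the sites in this order. Assign to each site its optimal gate, given the sites that precede it. Write $K_k$ for the product of Kraus operators in $S_k$, and $G_k=a_kU_k$ for the product of the gates. The integral of $a_k^2$ over the outcomes in $S_k$ is one.

Regard each outcome as stored in a register $L^2(dy_j)$ at its own site. Then $K_k$ and $G_k$ are isometries acting within $\Omega_k$. Replacing Kraus operators by gates one site at a time, starting from the last, gives

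$$\|K_k\cdots K_1\psi-G_k\cdots G_1\psi\|\le\varepsilon:=|S|\sqrt{\mathcal L(r)}\tag{A1}$$

for every $k$. The *defect* $X_k=K_k-G_k$ therefore satisfies

$$\|X_k\|\le2,\qquad\|X_kG_{k-1}\cdots G_1\psi\|\le2\varepsilon .\tag{A2}$$

The *cone* of $k$ consists of $k$ and all indices reached from it by decreasing chains in which consecutive regions overlap. Such a chain has at most $m$ terms. Fix $z_k\in S_k$ and put $\lambda=4mr$. We will use three facts.

* All regions in the cone of $k$ lie in $B(z_k,\lambda)$.
* Any union of cones can be commuted to the beginning of the circuit.
* A ball of radius $4\lambda$ contains at most $m_1=m_1(D)$ of the points $z_k$.

## Appendix B: Amplification

Set

$$s=\lceil(D+1)/\alpha\rceil+1,\qquad p=2sD(2m_1+1)+2 .$$

**Lemma 2.** *For all sufficiently large $\ell$, if $\mathcal L(\ell)\le\ell^{-p}$, then $\delta(\ell^s)\le2d^3e^{-q}$, where $q=\lfloor\ell^{\alpha/2}\rfloor$.*

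*Proof.* Put $R=\ell^s$, $V=(2R+1)^D$ and $\eta=(12V)^{-2}$. Fix $j$ and $S\subseteq B(j,R)\setminus j$, and let $C=\Lambda\setminus B(j,R)$. Use the circuit of Appendix A with $r=\ell$. Then $N\le|S|\le V$. For large $\ell$, the choice of $p$ gives

$$\varepsilon\le V\ell^{-p/2}\le(\eta/4)^{m_1}.\tag{B1}$$

**Step 1: Expansion in defects.** For $F\subseteq\{1,\dots,N\}$ with $|F|\le q$, obtain $\Phi_F$ from $\psi$ by applying $X_k$ at positions in $F$ and $G_k$ elsewhere. For $|F|=q+1$, do the same up to position $\max F$, and apply $K_k$ afterward. Expand $K_k=G_k+X_k$ from the first position onward, stopping at the $(q+1)$st defect. This gives the exact identity

$$\Psi_S=\sum_{|F|\le q+1}\Phi_F .\tag{B2}$$

**Step 2: Many defects are rare.** We claim that

$$\|\Phi_F\|\le\eta^{|F|}.\tag{B3}$$

This is clear for $F=\emptyset$. Otherwise, call $k\in F$ *minimal* if its cone contains no other element of $F$. The earliest defect in any cone is minimal, so every defect is within $\lambda$ of a minimal one.

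Choose a maximal family of minimal defects whose points $z_k$ are pairwise more than $3\lambda$ apart. Every defect is within $4\lambda$ of this family. Its size $h$ is therefore at least $|F|/m_1$.

Apply the $h$ chosen cones first, and call their operators $\Gamma_1,\dots,\Gamma_h$. The rest of the circuit has norm at most $2^{|F|-h}$. The operators $E_i=\Gamma_i^\dagger\Gamma_i$ act on the original sites only, in balls of radius $\lambda$ that are more than $\lambda$ apart. Gates outside a cone can be applied after it and preserve norms, so Eq. (A2) gives

$$0\le E_i\le4,\qquad\langle E_i\rangle\le4\varepsilon^2 .$$

Factorizing $\langle E_1\cdots E_h\rangle$ one term at a time with Eq. (1), we obtain

$$\|\Phi_F\|^2\le4^{|F|}(\varepsilon^{2h}+h\theta_1),\qquad\theta_1=\kappa(2\lambda+1)^De^{-(\lambda/\xi)^\alpha}.$$

By Eq. (B1), the first term is at most $\eta^{2|F|}/4$. For large $\ell$ the second obeys the same bound, because $\log(1/\theta_1)$ grows as $\ell^\alpha$ while $(q+1)\log(4/\eta^2)=O(\ell^{\alpha/2}\log\ell)$. This proves Eq. (B3).

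**Step 3: Removing the denominator.** Let $O$ on $j$ and $Q(y)$ on $C$ be Hermitian with norm at most one. The dependence of $Q$ on the record is arbitrary. Define

$$\Theta(v_1,v_2,v_3,v_4)=\langle v_1|OQ|v_2\rangle\langle v_3|v_4\rangle-\langle v_1|O|v_2\rangle\langle v_3|Q|v_4\rangle .$$

For $v=\Psi_S(y)$ we have $\Theta(v,v,v,v)=\|v\|^4\,\mathrm{Cov}_{\psi_y}(O,Q)$. The covariance has modulus at most one, so

$$\mathbb E|\mathrm{Cov}_{\psi_y}(O,Q)|\le\int|\Theta(v,v,v,v)|^{1/2}dy .\tag{B4}$$

Insert Eq. (B2) in all four arguments. Split the tuples $(F_1,\dots,F_4)$ by their total order $u=\sum_i|F_i|$. Let $\Theta_{\rm low}$ be the sum over $u\le q$, and $\Theta_{\rm high}$ the sum over $u>q$.

There are at most $(4V)^u$ tuples of order $u$, and $|\Theta|\le2\prod_i\|v_i\|$. Hölder's inequality and Eq. (B3) give

$$\int\prod_{i=1}^4\|\Phi_{F_i}(y)\|^{1/2}dy\le\prod_{i=1}^4\|\Phi_{F_i}\|^{1/2}\le\eta^{u/2}.$$

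The square root is subadditive and $4V\sqrt\eta=1/3$. Hence

$$\int|\Theta_{\rm high}|^{1/2}dy\le\sqrt2\sum_{u>q}3^{-u}\le e^{-q}.\tag{B5}$$

**Step 4: Few defects cancel.** Fix $y$. Put $\mathcal U_k=U_k\cdots U_1$, $\mathcal U=\mathcal U_N$ and $Y_k=\mathcal U_k^\dagger X_k(y)\mathcal U_{k-1}$. For $|F|\le q$, telescoping gives

$$\Phi_F(y)=a_F\,\mathcal U\,Y_F\psi,\qquad a_F=\prod_{k\notin F}a_k,$$

where $Y_F$ is the ordered product of the $Y_k$ with $k\in F$. The operator $Y_k$ is supported in $B(z_k,\lambda)$. Likewise, $\tilde O=\mathcal U^\dagger O\mathcal U$ is supported in $B(j,\lambda)$, and $\tilde Q=\mathcal U^\dagger Q\mathcal U$ outside $B(j,R-\lambda)$.

Let $g=\ell^{s-1}$, and consider the $q+1$ shells

$$\{z:\ ig<\mathrm{dist}(z,j)\le(i+1)g\},\qquad0\le i\le q .$$

For large $\ell$ we have $(q+1)g\le R$ and $g\ge4\lambda$. A low-order tuple involves at most $q$ points $z_k$, so some shell contains none of them. Choose the innermost such shell. It splits each $F_i$ into $F_i^{\rm in}$ and $F_i^{\rm out}$.

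For $e,f\in\{0,1\}$ we then have

$$\langle\Phi_F|O^eQ^f|\Phi_{F'}\rangle=a_Fa_{F'}\Big\langle\big(Y_{F^{\rm in}}^\dagger\tilde O^eY_{F'^{\rm in}}\big)\big(Y_{F^{\rm out}}^\dagger\tilde Q^fY_{F'^{\rm out}}\big)\Big\rangle_\psi .$$

The two bracketed operators are at least $g/2$ apart, and the first acts on at most $V$ sites. Denote their separate expectations by $I_e(F,F')$ and $J_f(F,F')$. By Eq. (1), replacing the matrix element by $a_Fa_{F'}I_eJ_f$ costs at most $\theta_2b_Fb_{F'}$, where

$$\theta_2=\kappa Ve^{-(g/2\xi)^\alpha},\qquad b_F=a_F\prod_{k\in F}\|X_k(y)\| .$$

Both the exact and the factorized matrix elements are bounded by $b_Fb_{F'}$. Up to an error $4\theta_2\prod_ib_{F_i}$, the tuple therefore contributes

$$\Big(\prod_ia_{F_i}\Big)I_1(F_1,F_2)I_0(F_3,F_4)\Big[J_1(F_1,F_2)J_0(F_3,F_4)-J_0(F_1,F_2)J_1(F_3,F_4)\Big].$$

Now exchange $F_1^{\rm out}\leftrightarrow F_3^{\rm out}$ and $F_2^{\rm out}\leftrightarrow F_4^{\rm out}$. This preserves the number of times each index occurs in the tuple. It thus preserves the order, the chosen shell and $\prod_ia_{F_i}$. It is an involution that changes the sign of the square bracket, so the factorized contributions sum to zero.

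It remains to integrate the errors. Bounding the operator norm by the Hilbert–Schmidt norm gives

$$\int\|X_k(y)\|^2dy_{S_k}\le2d^{|S_k|}+2\le H:=4d^{(2\ell)^D}.$$

Integrating from the last block to the first yields $\int b_F^2\,dy\le H^{|F|}$. There are at most $(4V+1)^q$ low-order tuples. Hölder's inequality now gives

$$\int|\Theta_{\rm low}|^{1/2}dy\le2\sqrt{\theta_2}\,(4V+1)^qH^{q/4}\le e^{-q}.\tag{B6}$$

The last inequality holds for large $\ell$, since $g^\alpha\ge\ell^{D+1}$ and the other factors have logarithm $O(\ell^{D+1/2})$.

**Step 5: Trace norm.** Equations (B4)–(B6) give $\mathbb E|\mathrm{Cov}_{\psi_y}(O,Q)|\le2e^{-q}$. Let $O_i$ be a Hilbert–Schmidt orthonormal Hermitian basis on site $j$. For the normalized conditional state, write

$$\rho_{jC}-\rho_j\otimes\rho_C=\sum_{i=1}^{d^2}O_i\otimes Z_i(y).$$

Then $\|Z_i\|_1=\mathrm{Cov}_{\psi_y}(O_i,\operatorname{sign}Z_i)$, $\|O_i\|\le1$ and $\|O_i\|_1\le d$. Summing proves the lemma. ∎

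## Appendix C: Proofs of Theorems 1 and 2

### 1. Iteration

Choose $\ell_0$ so that, for all $\ell\ge\ell_0$, Lemma 2 applies and $4d^3e^{-q}\le\ell^{-ps^2}$. Suppose $\mathcal L(\ell)\le\ell^{-p}$. For $\ell^s\le\ell'\le\ell^{s^2}$, Lemmas 1 and 2 give

$$\mathcal L(\ell')\le2\delta(\ell^s)\le\ell^{-ps^2}\le\ell'^{-p}.$$

Repeating with $\ell^s$ in place of $\ell$ extends the bound $\mathcal L(\ell')\le\ell'^{-p}$ to all $\ell'\ge\ell^s$. For $r\ge\ell^{s^2}$, apply Lemma 2 at scale $\lfloor r^{1/s}\rfloor$. The result is

$$\delta(r)\le2e^2d^3e^{-r^\beta},\qquad\beta=\frac{\alpha}{2s}.\tag{C1}$$

Smaller $r$ are absorbed into $c_1$. Lemma 1 gives the stated bound on $\mathcal L(r)$.

### 2. Conclusions (i)–(iii)

**(i)** Use the circuit of Appendix A with $S=\Lambda$. The mean infidelity is the integral of the squared distance from $\Psi_\Lambda(y)$ to the line spanned by $\mathcal U(y)\psi$. By Eq. (A1), it is at most $n^2\mathcal L(r)$.

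**(ii)** Given the record in $B(j,r)$, let $\tau\otimes\omega$ attain $\Delta$. Weighted by the probability of this record, the normalized state of $j$ is within $2\Delta$ of $\tau$. The factor two accounts for normalization. The same bound holds after measuring $C$ and integrating over its outcomes. The two conditional states thus differ by at most $4\delta(r)$ on average.

**(iii)** Let $Z$ be the $r$-neighborhood of $X$, and define

$$f(v)=\min_{|\zeta|\le1}\big\|\mathrm{Tr}_Z[(O_X-\zeta)|v\rangle\langle v|]\big\|_1 .$$

The quantity $\|v\|^2\sup_Q|\mathrm{Cov}(O_X,Q)|$ is the same norm evaluated at $\zeta=\langle O_X\rangle$. It lies between $f(v)$ and $2f(v)$.

Measuring outside $Z$ cannot increase $\int f$, so it suffices to bound $\int f(\Psi_Z)$. We may assume $r\ge16m$. Use the circuit for $S=Z$ with range $r'=\lfloor r/16m\rfloor$, for which $\lambda\le r/4$.

Replacing $\Psi_Z$ by the circuit output changes $\int f$ by at most $4\varepsilon$. In that output, the conjugated operators $\mathcal U^\dagger O_X\mathcal U$ and $\mathcal U^\dagger Q\mathcal U$ are at least $r/2$ apart. Equation (1) gives

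$$\mathbb E\sup_Q|\mathrm{Cov}_{\psi_y}(O_X,Q)|\le2|Z|\Big(4\sqrt{\mathcal L(r')}+\kappa e^{-(r/2\xi)^\alpha}\Big).$$

Since $|Z|\le|X|(2r+1)^D$, conclusion (iii) follows. This proves Theorem 2.

Theorem 1 follows with $\mu_c=\ell_0^{-p}$, because $\mathcal L(\ell_0)\le\mathcal L(0)$. ∎

### 3. The critical time

Call $T$ *local* if $\mathcal L_T(\ell)\le\ell^{-p}$ for some $\ell\ge\ell_0$. The local times form an interval containing $[0,\mu_c/\gamma]$. By Eq. (2), ignoring the record after time $T$ gives

$$\sqrt{\mathcal L_{T+t}(r)}\le\sqrt{\mathcal L_T(r)}+2\sqrt{\gamma t(2r+1)^D}.$$

If $T$ is local, Theorem 2 supplies $r\ge\ell_0$ with $\mathcal L_T(r)\le r^{-p}/4$. Then $T+t$ is local for small $t>0$. The interval is therefore of the form $[0,T_c)$, which proves the Corollary. ∎

## Appendix D: Proof of Theorem 3

Order the sites within each stage as in Appendix A. Each of the $nM$ single-site steps acts on the output of a partial measurement. Earlier stages at the same site cannot increase the screening error. By Lemma 1, the optimal squared error of each step is at most $2\delta(r)$. Here $\delta$ is maximized over partial measurements and obeys Eq. (C1).

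For a fixed gate, the squared error integrated over records equals $\mathrm{Tr}(\rho_{B(j,r)}E)$ for an operator $0\le E\le4$. An error $\nu'$ in the marginal, in trace norm, changes it by at most $2\nu'$. The gate that is optimal for the estimated marginal thus has true squared error at most $2\delta(r)+4\nu'$.

As in Eq. (A1), replacing any final sequence of stages by gates causes a squared error of at most

$$(nM)^2\big(2\delta(r)+4\nu'\big).\tag{D1}$$

This is at most $\epsilon$ for $r=\mathrm{polylog}(nM/\epsilon)$ and $\nu'=\epsilon/(8n^2M^2)$. Random Pauli shadows achieve this accuracy on all balls, with probability at least $1-\epsilon$, from $2^{O(r^D)}\nu'^{-2}\log(2n/\epsilon)$ copies [16].

Conclusion (i) follows from Eq. (D1) by the distance-to-a-line argument of Appendix C.

For (ii), the exact final vector $\Psi(y)$ is a multiple of a product state $\phi_y$ specified by the readout. The gates produce $a(y)\mathcal U(y)\psi$, where $a^2$ is the product of the local conditional densities. Therefore

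$$\int a(y)^2\big(1-|\langle\phi_y|\mathcal U(y)|\psi\rangle|^2\big)dy\le\|a\,\mathcal U\psi-\Psi\|^2\le\epsilon .$$

The left side is the mean infidelity of the generated state $\mathcal U(y)^\dagger\phi_y$. ∎

## Appendix E: Proof of Theorem 4

### 1. The state

Put a singlet on each *bond* $k$, consisting of qubits $(2k-1,2k)$, and call the product $\chi$. On each *pair* $(2k,2k+1)$, apply the gate that fixes $|00\rangle$ and $|11\rangle$ and acts as a Hadamard gate on $\mathrm{span}\{|01\rangle,|10\rangle\}$. This defines $\psi$. We take $j=0$ at the center of the chain.

We calculate in the frame that undoes the second layer, and write $X,Y,Z$ for Pauli matrices in that frame. The two physical $\sigma_z$ operators of a pair become

$$\tfrac12(Z_{2k}+Z_{2k+1})\pm\tfrac12(X_{2k}X_{2k+1}+Y_{2k}Y_{2k+1}).$$

The vectors $\phi_k=Z_{2k}\chi$ are orthonormal, and

$$(Z_{2k}+Z_{2k+1})\chi=\phi_k-\phi_{k+1}.\tag{E1}$$

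### 2. A nearly dark mode

Put $w=100r^2$. On the window of bonds $|k|\le w$, define

$$\omega=\sum_{|k|\le w}(1-|k|/w)\phi_k,\qquad\Pi=|\omega\rangle\langle\omega|\otimes1 .$$

Then $\|\Pi\|\le w$. Let $\Pi_0$ project onto singlets throughout the window.

Choose $t$ so that each Pauli error has probability $x=w^{-4}/200$, and write $\rho=\bar\rho_t$. All observables used below act on the $4w+4\le5w$ qubits of the pairs that touch the window. Noise on other qubits can be ignored.

Consider the overlap with $\omega$ after at most one physical error.

* With no error it vanishes.
* For an error on one of the two end pairs it vanishes, since the coefficients of $\phi_{\pm w}$ are zero.
* For an interior $\sigma_x$ or $\sigma_y$ error it vanishes, since the total $Z$ of the window changes.
* For each of the $4w$ interior $\sigma_z$ errors it has modulus $1/(2w)$, by Eq. (E1). The $XX+YY$ term excites two bonds and does not contribute.

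Two or more errors occur with probability at most $(15wx)^2/2$. Hence

$$\mathrm{Tr}(\Pi\rho)\le x/w+w(15wx)^2/2\le2x/w .\tag{E2}$$

### 3. Local recovery excites the mode

Let $\mathcal R$ be a channel on the physical qubits $[-r,r]$ that begins by discarding qubit $0$. Suppose that $\|\mathcal R(\rho)-\rho\|_1\le x/w^2$. Define a seminorm by

$$\mathcal N(v)^2=\mathrm{Tr}[\Pi\,\mathcal R(|v\rangle\langle v|)].$$

By Eq. (E2), $\mathrm{Tr}[\Pi\mathcal R(\rho)]\le3x/w$. Each pattern with at most one error has probability at least $x/2$. Each resulting vector therefore has $\mathcal N\le\sqrt{6/w}$.

Because qubit $0$ is discarded, the same bound holds after any two-qubit Pauli error on qubits $0,1$. The vector $\phi_0$ is a combination of these 16 vectors, with coefficients of total modulus at most $4$. By Eq. (E1), each $\phi_k-\phi_{k+1}$ is a sum of two single-error vectors. For large $r$,

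$$\mathcal N(\phi_r)^2\le6(2r+4)^2/w<1/2 .$$

On the other hand, $\mathcal R$ does not act on bond $r$. Thus

$$\mathcal N(\phi_r)^2=(1-r/w)^2\,\mathrm{Tr}[\Pi_0\mathcal R(|\chi\rangle\langle\chi|)]\ge(1-r/w)^2(1-30wx-x/w^2),$$

where we used twice that the probability of any error is at most $15wx$. The right side tends to one, which is a contradiction.

Every such $\mathcal R$ therefore has error greater than $x/w^2$. The Fawzi–Renner theorem [18] provides one with error at most $2\sqrt{I(0:C|B)_\rho}$, in natural logarithms. It follows that

$$I(0:C|B)_\rho\ge\frac{x^2}{4w^4}=c_2r^{-24}.\qquad∎$$
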